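# Shrinking Cells with Probability One

Claude

*Autonomous unpublished manuscript*

**Abstract**

For vector quantizers with convex cells and an absolutely continuous source, vanishing distortion forces the cell diameters to shrink in probability. We ask when they shrink almost surely. For a planar source with an almost everywhere continuous density, it suffices that for each $\epsilon$ the last time of an error exceeding $\epsilon$ have a finite logarithmic moment. No smaller moment will do. The proof rests on a maximal inequality, of sharp order in $m$, for $m$ arbitrary convex partitions of the plane. In higher dimensions we obtain shrinking of planar sections and a lower bound on the moment needed for whole cells.

*Key words and phrases.* Vector quantization, shrinking cell diameters, almost sure convergence, convex partitions, Kakeya maximal functions.

## 1 Introduction

Conditions on cell diameters are used in high rate quantization theory [12] and in the analysis of data-dependent histograms [11]. Nobel [13] showed that they come for free when the cells are convex and the source $X$ is absolutely continuous: if the distortion tends to zero, then the diameter of the cell containing $X$ tends to zero in probability. Finer information is available for particular quantizers, such as optimal ones [6] and those with random codebooks [4].

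Convergence in probability concerns one quantizer at a time. Suppose instead that a fixed source vector is encoded by the whole sequence, and that its reproductions converge to it. Must its cells shrink? This is the almost sure form of Nobel's theorem, and it does not appear to have been considered.

The obstruction is the Besicovitch phenomenon. Long cells of *different* quantizers can overlap heavily in the parts where they make large errors, while covering everything in the parts where they are accurate. That this can defeat an almost sure statement is to be expected from classical differentiation theory [7]. Our object is to determine how much it can do. Theorems 1 and 2 give the exact threshold in the plane, and this threshold does not depend on the sizes of the codebooks.

The standard Kakeya estimates do not give such a result. Córdoba's bound [3] is logarithmic in the eccentricity of the averaging sets, and Katz's bound [8, 9] (see also [1]) is logarithmic in the number of their directions. A single quantizer may have arbitrarily thin cells pointing in arbitrarily many directions. The closest result we know is Bateman's extension of Katz's theorem [2, Theorem 6]. It treats a union of $m$ families of rectangles, in each of which the slope of a rectangle is determined by its horizontal projection. Theorem 3 below gives a logarithmic bound for $m$ families of arbitrary convex sets, assuming only that sets in the same family are disjoint or nested. Its sharp weak type bound turns out to be larger than the one for directions.

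We follow Katz's scheme of a duality argument combined with an exponential tail estimate. The new ingredient is Lemma C, which derives the tail estimate from disjointness alone.

## 2 Results

Throughout, $d\ge2$, and $Q_1,Q_2,\ldots$ are maps from $\mathbb R^d$ to finite subsets of $\mathbb R^d$. Their *cells* $Q_n[x]=\{u:Q_n(u)=Q_n(x)\}$ are convex Borel sets. We write $\lambda$ for Lebesgue measure of the appropriate dimension. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

For $\epsilon>0$ define the *settling time*

$$L_\epsilon(x)=\inf\{n\ge1:\ \|Q_i(x)-x\|\le\epsilon\ \text{ for all } i\ge n\}.$$

Thus $Q_n(X)\to X$ almost surely if and only if every $L_\epsilon(X)$ is almost surely finite. Call a distribution $P$ *locally positive* if it has a density that is bounded away from zero in a neighborhood of $P$-almost every point. Every distribution with an almost everywhere continuous density is locally positive.

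**Theorem 1** *Let $X\sim P$, where $P$ is locally positive on $\mathbb R^d$, and suppose that*

$$E\log L_\epsilon(X)<\infty\quad\text{for every }\epsilon>0. \tag{1}$$

*If $d=2$, then $\operatorname{diam}(Q_n[X])\to0$ almost surely. In any dimension, for each fixed two-dimensional subspace $\Pi$,*

$$\operatorname{diam}\big(Q_n[X]\cap(X+\Pi)\big)\to0\quad\text{almost surely}.$$

In the plane the logarithm cannot be replaced by any function of smaller order, even for a uniform source and centroid codewords.

**Theorem 2** *Let $X$ be uniform on $[0,1]^d$, and let $\varphi\ge0$ be nondecreasing with $\varphi(n)=o(\log^{d-1}n)$. There are quantizers $Q_n$ with $O(n)$ convex cells, each cell of positive probability being represented by its centroid, such that*

(i) *$Q_n(X)\to X$ almost surely, and $E\varphi(L_\epsilon(X))<\infty$ for every $\epsilon>0$;*

(ii) *$\limsup_n\operatorname{diam}(Q_n[x]\cap[0,1]^d)>0$ for every $x\in(0,1)^d$.*

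**Remark:** Local positivity cannot be weakened to absolute continuity. At the end of Section 4 we give an absolutely continuous source for which every $L_\epsilon(X)$ is bounded and (ii) still holds.

A *body* is a bounded convex subset of $\mathbb R^2$ with non-empty interior. A family of bodies is *laminar* if any two members are nested or have disjoint interiors. The cells of a planar quantizer that are bodies form such a family, as do those at all levels of a tree-structured quantizer. For a countable family $\mathcal U$ of bodies let

$$Mf(z)=\sup_{z\in U\in\mathcal U}\frac1{\lambda(U)}\int_U|f|\,d\lambda ,$$

with $Mf(z)=0$ if no member contains $z$.

**Theorem 3** *If $\mathcal U$ is a union of $m$ countable laminar families of planar bodies, then*

(a) *$\|Mf\|_p^p\le C_p\log(2m)\,\|f\|_p^p$ for $2<p<\infty$, where $C_p$ depends only on $p$;*

(b) *$\lambda\{Mf>s\}\le C\log^2(2m)\,s^{-2}\|f\|_2^2$ for $s>0$.*

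*In both bounds the order in $m$ is best possible, even if each family consists of disjoint parallelograms.*

**Remark:** Applying Doob's inequality to each family separately gives the factor $m$ in both (a) and (b). For $m$ fixed directions, Katz's theorem gives the factor $\log(2m)$ in both. Thus general convex cells behave like fixed directions when $p>2$, and are strictly worse at $p=2$.

**Remark:** For $d\ge3$ we do not determine the moment needed for whole cells to shrink. Theorem 2 shows that the logarithm is not enough. For locally positive $P$, the first moment is enough, by Lemma A below and the Borel–Cantelli lemma. A version of Theorem 3(a) in $\mathbb R^d$ with a factor $m^{o(1)}$ would contain the tube doubling conjecture, whose three-dimensional case is due to Wang and Zahl [14].

## 3 Proof of Theorem 1

We assume Theorem 3(a), which is proved in Section 5. We also need an elementary form of Lemma A of [13].

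**Lemma A** *Let $U\subseteq\mathbb R^d$ be bounded and convex with $\operatorname{diam}(U)>8\epsilon$, and let $v\in\mathbb R^d$. Then $U$ contains a homothetic copy of itself, of ratio $1/4$, all of whose points are farther than $\epsilon$ from $v$.*

**Proof:** Let $\rho=\sup_{u\in U}\|u-v\|>4\epsilon$, and choose $z\in U$ with $\|z-v\|>3\rho/4$. Every point of $\frac34z+\frac14U$ is at distance at least $9\rho/16-\rho/4>\epsilon$ from $v$. □

**Proof of Theorem 1:** Let $B$ be an open disc in a two-dimensional affine subspace of $\mathbb R^d$, with area measure $\lambda$. Let $Z$ be a set of $m$ indices. We claim that

$$\lambda\Big\{x\in B:\max_{n\in Z}\operatorname{diam}(Q_n[x]\cap B)>8\epsilon\Big\}\le C\log(2m)\,\lambda\Big\{x\in B:\max_{n\in Z}\|Q_n(x)-x\|>\epsilon\Big\}. \tag{2}$$

Apart from finitely many null sets, the sets $Q_n[x]\cap B$ with $n\in Z$ form $m$ laminar families of bodies. Let $A$ be the set on the right of (2). By Lemma A, each of these bodies with diameter greater than $8\epsilon$ has at least $1/16$ of its area in $A$. Hence $M1_A\ge1/16$ almost everywhere on the set on the left, and (2) follows from Theorem 3(a) with $p=3$.

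Countably many open balls, on each of which the density is bounded away from zero, cover $P$-almost every point. Fix one such ball. By (1) and Fubini's theorem, almost every section $B$ of the ball by a plane parallel to $\Pi$ satisfies

$$\int_B\log L_\epsilon\,d\lambda<\infty\quad\text{for }\epsilon=1,\tfrac12,\tfrac13,\ldots$$

Fix such a section and such an $\epsilon$. Apply (2) to the blocks $Z_k=\{n:2^{2^k}\le n<2^{2^{k+1}}\}$, $k\ge0$. The sum of the left sides is at most

$$C\sum_{k\ge0}2^k\,\lambda\{x\in B:\log_2L_\epsilon(x)>2^k\}\le 2C\int_B\log_2L_\epsilon\,d\lambda<\infty .$$

The Borel–Cantelli lemma gives $\limsup_n\operatorname{diam}(Q_n[x]\cap B)\le8\epsilon$ for almost every $x\in B$. Therefore $\operatorname{diam}(Q_n[x]\cap B)\to0$ almost everywhere in $B$.

Once this diameter is smaller than the distance from $x$ to the edge of $B$, convexity forces $Q_n[x]\cap(x+\Pi)\subseteq B$. So the planar sections of the cells shrink at almost every $x\in B$. Their diameters are measurable in $x$, being lower semicontinuous in the interior of each cell. A second application of Fubini's theorem completes the proof. □

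## 4 Proof of Theorem 2

The next lemma is a two-sided variant of the Perron tree, in the form used by Keich [10]. For recent constructions of this type in higher dimensions see [5].

**Lemma B** *For $0<\rho\le1/4$ and $\epsilon>0$ there is a number $D=D(\rho,\epsilon,d)$ with the following property. For each integer $K\ge1$, the set $[\rho,1-\rho]^d$ can be covered by at most $D\,4^{K(d-1)}$ closed parallelepipeds, contained in $[0,1]^d$ and of diameter at least $\rho/3$, in such a way that the set*

$$A=\{x:\ x\text{ lies in one of them, farther than }\epsilon\text{ from its center}\}$$

*has measure at most $DK^{-(d-1)}$.*

**Proof:** Put $w=2\cdot4^{-K}$. For $1\le l\le2K$ let $s_l=2l/K-1$ and $c_l(t)=2^{-l}(1+s_lt)$. For $\sigma\in\{0,1\}^{2K}$ define

$$Y_\sigma(t)=\sum_l\sigma_lc_l(t)+[0,w],\qquad Y(t)=\bigcup_\sigma Y_\sigma(t).$$

Every point of $Y(t)$ has absolute value at most $5\max(1,|t|)$.

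Suppose first that $0\le t\le1/3$. The factors $1+s_lt$ lie in $[2/3,2]$ and are nondecreasing in $l$. Thus $c_{2K}\le w$ and $c_l\le2c_{l+1}$, and downward induction gives $c_l\le w+\sum_{i>l}c_i$. It follows that $Y(t)$ is the whole interval $[0,w+\sum_lc_l]$. In particular,

$$Y(t)\supseteq[0,1/3]\qquad(0\le t\le1/3). \tag{3}$$

Suppose next that $|t|\ge1$. Choose $j\in\{1,\ldots,K\}$ with $0\le s_j+1/t\le2/K$. Then

$$\sum_{l\ge j}|c_l(t)|\le\frac{2|t|}K\sum_{l\ge j}2^{-l}(l-j+1)\le2^{3-j}\frac{|t|}K .$$

Grouping the intervals $Y_\sigma(t)$ according to $\sigma_1,\ldots,\sigma_{j-1}$, we find

$$\lambda(Y(t))\le2^{j-1}\big(2^{3-j}|t|/K+w\big)\le5|t|/K\qquad(|t|\ge1). \tag{4}$$

For $T\ge1$ consider the $4^{K(d-1)}$ parallelepipeds

$$\{(t,y_2,\ldots,y_d):\ |t|\le T,\ y_i\in Y_{\sigma^{(i)}}(t)\text{ for }2\le i\le d\},$$

indexed by $\sigma^{(2)},\ldots,\sigma^{(d)}$. They lie in $[-5T,5T]^d$, have diameter at least $2T$, and are centered on the hyperplane $t=0$. By (3) they cover $[0,1/3]^d$. In each of them, the points with $|t|\le1$ are within $10\sqrt d$ of the center. By (4), their remaining points together occupy volume at most $2T(5T/K)^{d-1}$.

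Scale this family by $\kappa=\rho/(6T)$, choosing $T$ so that $10\sqrt d\,\kappa\le\epsilon$. Then translate it by all those $v\in(\kappa/3)\mathbb Z^d$ for which $v+[0,\kappa/3]^d$ meets $[\rho,1-\rho]^d$. The translates lie in $[0,1]^d$, and their number does not depend on $K$. □

**Proof of Theorem 2:** Let $\rho_1,\rho_2,\ldots$ take each of the values $1/4,1/5,\ldots$ infinitely often. Apply Lemma B successively with parameters $(\rho_i,1/i,K_i)$. Let $A_i$ be the resulting exceptional set, and let $n_i$ be the total number of parallelepipeds in the first $i$ families.

With the earlier choices fixed, $\log n_i=O(K_i)$ and $\lambda(A_i)=O(K_i^{-(d-1)})$ as $K_i\to\infty$. We can therefore choose $K_i$ so that

$$\big(1+\varphi(n_i+1)\big)\lambda(A_i)\le2^{-i-1}. \tag{5}$$

List the parallelepipeds as $U_1,U_2,\ldots$, one family after another.

To define $Q_n$, let $g=\lceil n^{1/d}\rceil$. Cut $\mathbb R^d$ by the hyperplanes $x_j=a/g$, for $1\le j\le d$ and $a=0,\ldots,g$, and by the $2d$ facet hyperplanes of $U_n$. Attach each hyperplane to one of its sides, choosing the side containing $U_n$ for a facet hyperplane. Merge the pieces inside $U_n$ into a single cell. This gives $O(n)$ convex cells. Represent those of positive probability by their centroids, and each of the others by one of its points.

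For almost every $x\in[0,1]^d$ and every $n$ with $n_{i-1}<n\le n_i$ (where $n_0=0$),

$$\|Q_n(x)-x\|\le\max(\sqrt d\,n^{-1/d},\,1/i)\quad\text{unless }x\in A_i. \tag{6}$$

By (5), almost every $x$ lies in only finitely many $A_i$, so $Q_n(X)\to X$ almost surely. Given $\epsilon$, choose $n'$ so that the bound in (6) is at most $\epsilon$ for all $n\ge n'$. Then

$$E\varphi(L_\epsilon(X))\le\varphi(n')+\sum_i\varphi(n_i+1)\lambda(A_i)<\infty ,$$

which proves (i).

Each $x\in(0,1)^d$ lies in $[\rho,1-\rho]^d$ for some value $\rho$ that occurs infinitely often among the $\rho_i$. Hence $x$ lies in infinitely many cells $U_n$ of diameter at least $\rho/3$. This proves (ii). □

By (5), the set $[0,1]^d\setminus\bigcup_iA_i$ has measure at least $1/2$. If $X$ is uniform on this set, then (6) shows that every $L_\epsilon(X)$ is almost surely bounded. This justifies the remark following Theorem 2.

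## 5 Proof of Theorem 3

We may assume that the bodies are closed and, by monotone convergence, that $\mathcal U$ is finite. Points of the plane are written $z=(x,y)$.

For a body $U$, let $I_U$ be its projection on the $x$-axis and $\ell_U$ the length of $I_U$. Let $w_U$ be the length of its longest vertical chord. Fix a chord joining a leftmost point of $U$ to a rightmost one, and call it the *axis* of $U$. The axis is the graph over $I_U$ of an affine function $g_U$. By convexity,

$$U\subseteq\{x\in I_U,\ |y-g_U(x)|\le w_U\},\qquad \tfrac12\ell_Uw_U\le\lambda(U)\le\ell_Uw_U .$$

Fix an integer $k\ge1$ and put $\mu=2^{-k}$. Let $U^k$ consist of the points of $U$ whose first coordinate is at least $\mu\ell_U$ from both ends of $I_U$. Then

$$\lambda(U\setminus U^k)\le4\mu\,\lambda(U). \tag{7}$$

We sort the bodies according to the positions of their ends. Let $e=\lfloor\log_2\ell_U\rfloor$ and $\gamma=2^{e-k-2}$, so that $\gamma\le\mu\ell_U/4$. Let $J_U=[i\gamma,j\gamma]$ be the largest subinterval of $I_U$ with $i,j\in\mathbb Z$. The *type* of $U$ is

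$$\big(e\bmod(k+3),\ \ i\bmod2^{k+5},\ \ j\bmod2^{k+5}\big).$$

There are at most $(k+3)4^{k+5}$ types. They have the following property.

> (∗) Suppose that $R$ and $R'$ have the same type, that $\ell_R,\ell_{R'}\in[\ell,4\ell/\mu)$, and that $I_R$ and $I_{R'}$ both meet an interval of length $\ell$. Then $J_R=J_{R'}$.

Indeed, the two values of $e$ differ by at most $k+2$, and so are equal. The intervals $I_R$ and $I_{R'}$ then lie in a common interval of length less than $3\cdot2^{e+1}<2^{k+5}\gamma$. Hence the values of $i$ and of $j$ agree as well.

The next lemma bounds the fraction of an arbitrary body that can be covered by longer, disjoint ones.

**Lemma C** *Let $\mathcal R$ be a finite non-empty family of bodies of one type with disjoint interiors, and let $W=\sum_{R\in\mathcal R}\lambda(R)$. There is a measurable function $\Phi$ such that, for every body $S$ and every $z\in S$,*

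$$\sum_{R\in\mathcal R:\ \ell_R\ge\ell_S}\frac{\lambda(R^k\cap S)}{\lambda(S)}\le\Phi(z), \tag{8}$$

*and, for every set $G$ of finite measure,*

$$\int_G\Phi\,d\lambda\le CkW\Big(1+\log^+\frac{\lambda(G)}W\Big). \tag{9}$$

**Proof:** Write $3I$ for the interval concentric with $I$ and three times as long. Put $d_R(z)=w_R+|y-g_R(x)|$, and define

$$H(z)=\sum_{R}1\{x\in3I_R,\ |y-g_R(x)|\le w_R\},\qquad H^*(z)=\sup_{r>0}\frac1{2r}\int_{y-r}^{y+r}H(x,u)\,du,$$

$$H_0(z)=\sum_R\frac{w_R}{d_R(z)}\,1\{x\in3I_R,\ d_R(z)\le128\,w_R/\mu\}.$$

Direct integration gives $\int H\le12W$ and $\int H_0\le CkW$. The Hardy–Littlewood inequality on vertical lines gives $\lambda\{H^*>\alpha\}\le CW/\alpha$. Consequently,

$$\int_G\min(1,H^*)\,d\lambda\le\int_0^1\min\big(\lambda(G),CW/\alpha\big)\,d\alpha\le CW\Big(1+\log^+\frac{\lambda(G)}W\Big).$$

Thus $\Phi=22H_0+Ck\min(1,H^*)$ satisfies (9). The left side of (8) is at most one, by disjointness. It therefore suffices to bound it by $22H_0(z)+CkH^*(z)$.

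Fix $S$ and $z=(x,y)\in S$, and write $\ell=\ell_S$. Subtracting $g_S$ from the second coordinate changes none of the quantities involved, so we may assume that $g_S=0$. We need only consider those $R$ for which $\ell_R\ge\ell$ and $R^k$ meets $S$.

For each such $R$, let $x_R$ be the first coordinate of a point of $R^k\cap S$. Let $\theta_R$ be the absolute value of the slope of $g_R$, and put

$$h_R=w_R+w_S+\theta_R\ell .$$

Since $|g_R(x_R)|\le w_R+w_S$ and $|x-x_R|\le\ell$, we have

$$x\in3I_R,\qquad d_R(z)\le2h_R. \tag{10}$$

The area of $R\cap S$ is at most each of $\lambda(S)$, $w_R\ell$ and $4w_Rw_S/\theta_R$. The last quantity is the area common to the strips $|y|\le w_S$ and $|y-g_R(x)|\le w_R$. As $\lambda(S)\ge\ell w_S/2$, these three bounds give

$$\frac{\lambda(R\cap S)}{\lambda(S)}\le11\,\frac{w_R}{h_R}. \tag{11}$$

By (10), if $h_R<2h$, then the term of $H$ belonging to $R$ equals one on a vertical segment of length $2w_R$ that is on the line through $z$ and within $4h$ of $z$. Hence, for every $h>0$,

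$$\sum_{R:\ h\le h_R<2h}\frac{w_R}{h_R}\le4H^*(z). \tag{12}$$

The bodies with $h_R\le64w_R/\mu$ contribute at most $2H_0(z)$ to $\sum w_R/h_R$, by (10). For those with $h_R\le64w_S/\mu$, the numbers $h_R$ lie in $[w_S,2^{k+6}w_S]$. By (12) they contribute at most $4(k+7)H^*(z)$.

Each remaining body has $w_R+w_S<\mu h_R/32$. It therefore satisfies

$$\theta_R\ell\le h_R\le2\theta_R\ell,\qquad w_R+w_S<\mu\theta_R\ell/16. \tag{13}$$

In particular, $g_R$ vanishes at a point $\xi_R$ with $|\xi_R-x_R|<\mu\ell/16$.

Divide these bodies into two groups, according as $\ell_R<4\ell/\mu$ or not. For each group there is an interval $J$ such that, for every member $R$,

$$[x_R-\mu\ell/2,\ x_R+\mu\ell/2]\subseteq J\subseteq I_R .$$

For the first group, take the common interval $J_R$ supplied by (∗). The point $x_R$ is at least $\mu\ell_R-\gamma\ge3\mu\ell/4$ from its ends. For the second group take $J=3I_S$. This works because $I_R$ contains all points within $\mu\ell_R\ge4\ell$ of $x_R$.

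We claim that $\theta_{R'}\le32\,\theta_R/\mu$ for any $R,R'$ in the same group. Suppose not, and consider the interval of radius $\mu\ell/4$ about $\xi_{R'}$. It is contained in $J$, and its points are within $2\ell$ of $\xi_R$. On this interval $|g_R|\le2\theta_R\ell$. At its two ends, $g_{R'}$ has opposite signs and absolute value

$$\theta_{R'}\mu\ell/4>8\theta_R\ell .$$

So the axes of $R$ and $R'$ cross transversally at a point interior to both chords. This is impossible, because $R$ and $R'$ are weakly separated by a line, and that line would have to contain both chords.

By the claim and (13), the numbers $h_R$ in each group lie within a factor $2^{k+6}$ of one another. By (12), each group contributes at most $4(k+7)H^*(z)$. Adding the four contributions and using (11) completes the proof. □

Define the trimmed maximal function

$$M_kf(z)=\max_{z\in U\in\mathcal U}\frac1{\lambda(U)}\int_{U^k}|f|\,d\lambda .$$

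**Lemma D** *For every $s>0$, $\ \lambda\{M_kf>s\}\le Ck(k+\log m)\,s^{-2}\|f\|_2^2$.*

**Proof:** Let $G=\{M_kf>s\}$. Partition $G$ into measurable sets $E_U\subseteq U$, with $E_U$ empty unless $\int_{U^k}|f|>s\lambda(U)$. Put

$$F=\sum_U\frac{\lambda(E_U)}{\lambda(U)}1_{U^k}.$$

Then $s\lambda(G)\le\int|f|F\le\|f\|_2\|F\|_2$. It is therefore enough to show that

$$\|F\|_2^2\le Ck(k+\log m)\lambda(G).$$

Expanding the square and ordering each pair of bodies by length gives

$$\|F\|_2^2\le2\sum_R\lambda(E_R)\beta_R,\qquad \beta_R=\frac1{\lambda(R)}\sum_{S:\ \ell_S\le\ell_R}\lambda(E_S)\frac{\lambda(R^k\cap S)}{\lambda(S)}. \tag{14}$$

Split $\mathcal U$ into $m'\le m(k+3)4^{k+5}$ laminar families, each of a single type. Fix one of these families and a number $t>0$. Among its members with $\beta_R>t$, let $\mathcal R$ consist of those that are maximal under inclusion. They have disjoint interiors. Let $W$ be their total area.

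If $W>0$, Lemma C gives an absolute constant $C_1$ such that

$$tW\le\sum_{R\in\mathcal R}\lambda(R)\beta_R\le\sum_S\int_{E_S}\Phi\,d\lambda\le C_1kW\Big(1+\log^+\frac{\lambda(G)}W\Big).$$

Thus $W\le\lambda(G)\exp(1-t/(C_1k))$ whenever $t>C_1k$.

The sets $E_R$ of this family with $\beta_R>t$ are disjoint and lie in the union of $\mathcal R$. Summing over the $m'$ families, we obtain for all $t>0$

$$\sum_{R:\ \beta_R>t}\lambda(E_R)\le\lambda(G)\min\big(1,\ m'e^{1-t/(C_1k)}\big).$$

The integral of the right side over $t>0$ is $C_1k(2+\log m')\lambda(G)$. Together with (14), this gives the required bound. □

**Proof of the upper bounds:** For $k\ge2$, define $T_k$ in the same way as $M_k$, with $U^k\setminus U^{k-1}$ in place of $U^k$. Up to null sets these pieces partition $U$, so $Mf\le\sum_{k\ge2}T_kf$.

The operator $T_k$ is sublinear and obeys the bound of Lemma D. By (7) it also satisfies $\|T_kf\|_\infty\le2^{3-k}\|f\|_\infty$. Hence

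$$\lambda\{T_kf>2s\}\le Ck^2\log(2m)\,s^{-2}\int_{|f|>2^{k-3}s}f^2\,d\lambda .$$

Multiplying by $s^{p-1}$ and integrating over $s$ yields

$$\|T_kf\|_p^p\le C_p\,k^2\,2^{-k(p-2)}\log(2m)\,\|f\|_p^p .$$

For $p>2$ the $p$'th roots are summable in $k$, and (a) follows.

For (b), take $k=\lceil\log_2m\rceil+2$, so that $4\mu\le1/m$. By (7) and the Cauchy–Schwarz inequality,

$$Mf\le M_kf+\big(M(f^2)/m\big)^{1/2}.$$

Passing to maximal members within each laminar family shows that $\lambda\{M(f^2)>u\}\le m\|f\|_2^2/u$. The second term therefore exceeds $s$ on a set of measure at most $s^{-2}\|f\|_2^2$. Lemma D handles the first term. □

**Proof of sharpness:** The best constants are nondecreasing in $m$. It therefore suffices to give, for each large $K$, an example with $\log m=O(K)$ whose constant is at least of order $K$ for (a), and of order $K^2$ for (b).

For (a), apply Lemma B with $d=2$, $\rho=1/4$ and $\epsilon=1/100$. Regard each parallelogram as a family by itself, so that $m\le D4^K$. By Lemma A, $M1_A\ge1/16$ on $[1/4,3/4]^2$, while $\lambda(A)\le D/K$. This is the required example.

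For (b), let $K\ge16$, and put

$$N=2^K,\qquad q=(1-8/K)/N,\qquad w=q^K/4,\qquad x_0=1/(2KN).$$

Note that $c\le N^Kw\le1/4$. For $u\in\{0,\ldots,N-1\}^K$ define

$$a_u=\sum_{i=1}^Ku_iq^i,\qquad b_u=\frac1K\sum_{i=1}^K\pi(u_i)q^i,$$

$$R_u=\{x_0\le x\le1,\ |y-a_ux-b_u|\le w/2\},$$

where $\pi(u_i)\in\{0,1\}$ is the parity of $u_i$.

Suppose that $u$ and $u'$ first differ in position $i$, with $r=u_i'-u_i>0$. Summing geometric series gives

$$a_{u'}-a_u=(r+\eta)q^i,\qquad b_{u'}-b_u=\big(\pi(u_i')-\pi(u_i)+\eta'\big)q^i/K, \tag{15}$$

where $|\eta|\le1-8/K$ and $|\eta'|\le1/2$. Both $\eta$ and $\eta'$ vanish when $i=K$. We draw three conclusions from (15).

*The parallelograms fall into few disjoint families.* Distinct slopes differ by at least $q^K$, and $b_u$ takes at most $2^K$ values. For each value of $b_u$, list the slopes in increasing order and group them by rank modulo $2KN$. Two center lines in the same group are at least $q^K>w$ apart when $x\ge x_0$. So the $R_u$ form at most $m=2K4^K$ families of disjoint parallelograms.

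*Their right halves do not overlap.* For $x\ge1/2$, the two center lines are at least $2q^i/K\ge w$ apart if $i<K$, and at least $(1/2-1/K)q^K\ge w$ apart if $i=K$. The sets $E_u=R_u\cap\{x\ge1/2\}$ therefore have disjoint interiors. They satisfy $\lambda(E_u)\ge\lambda(R_u)/2$, and their union $G$ has area at most one.

*Their left parts overlap heavily.* Suppose that $u_i$ and $r$ are odd, with $u_i<N/2$ and $3\le r\le N/2$. By (15), the center lines cross at a point with

$$x_0\le\frac1{2K(r+1)}\le x\le\frac3{2K(r-1)}\le\frac12 .$$

To the right of this point they remain within $w/2$ of each other over an interval of length $w/(2(a_{u'}-a_u))\le1/8$. Hence

$$\lambda(R_u\cap R_{u'})\ge\frac{w^2}{8rq^i}.$$

For given $i$ and $r$ there are $N^{2K-i}/4$ such pairs. Since $Nq\le1$, the function $F=\sum_u1_{R_u}$ satisfies

$$\|F\|_2^2\ge(N^Kw)^2\sum_{i=1}^K\ \sum_{\substack{3\le r\le N/2\\ r\text{ odd}}}\frac1{32r}\ge cK^2 .$$

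Now suppose that $\lambda\{MF>s\}\le\Lambda^2s^{-2}\|F\|_2^2$ for all $s>0$. Then

$$\|F\|_2^2=\sum_u\int_{R_u}F\,d\lambda\le2\int_GMF\,d\lambda\le2\int_0^\infty\min\big(1,\Lambda^2s^{-2}\|F\|_2^2\big)\,ds=4\Lambda\|F\|_2 .$$

Therefore $\Lambda^2\ge cK^2$, as required. □
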